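# The Low-Power Limit of Optimal Transmission Power Scheduling for Unstable Plants under DoS Attack

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor that serves an unstable plant over a jammed link must trade control performance against transmission energy. This paper determines that tradeoff as the average power budget $\bar p$ tends to zero. We use the model of Wang, Gao and Hirche, with its Gaussian-tail dropout law, continuous power and bounded i.i.d. denial-of-service (DoS) energy. Costs are long-run averages, the process noise is nondegenerate Gaussian, and the peak power suffices for stabilization. In every dimension, the minimum LQG cost over all controllers and schedulers has the exact order
$$\bar p^{\,5/2-\nu+\ln\rho}\exp\Big(\frac{\pi\ln\rho}{\sqrt{b\bar p}}\Big).$$
Here $\rho$ is the spectral radius, $\nu$ is the largest Jordan block size at that modulus, and $b$ is an explicit average over the attack distribution. Schedulers that never look at the state attain the same order. If only one eigenvalue has modulus $\rho$, we find both optimal costs up to a factor $1+o(1)$. If, moreover, this eigenvalue is simple or the plant has one input, then looking at the state asymptotically divides the cost by $2e^{\gamma_{\rm E}}\approx3.56$, up to a factor between $e^{\pm(\ln\rho)^2/2}$, where $\gamma_{\rm E}$ is Euler's constant. Finally, greedy scheduling and scheduling over a fixed finite set of power levels incur costs at least exponential in $1/\bar p$.

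## I. Introduction

Many feedback loops are closed over wireless links whose transmitters run on batteries. The transmission power affects whether a measurement reaches the controller, and a DoS attacker makes each delivery more expensive by adding interference. If the plant is unstable, saving power eventually makes the control cost diverge. The rate of this divergence is a basic limit of the system.

Transmission power scheduling has mainly been studied through dynamic programming. Gatsis, Ribeiro and Pappas [2] separate control from power management under a restricted information structure. Ren et al. [3] prove that a jointly optimal estimator and power policy exist, and they describe the pair for scalar plants. Zhang, Lau and Shi [4] approximate the value function for short sampling periods. Wang, Gao and Hirche [1] consider DoS attacks in the signal-to-interference-plus-noise ratio model of [5]. They characterize a scheduler by a Bellman equation, bound its cost by that of a constant policy, and propose a greedy rule. They examine the tradeoff between average error and average power by simulation. To our knowledge, the growth rate of the optimal cost under a vanishing power budget has not been determined.

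Two design choices in [1] also call for a quantitative explanation: the power depends on the state, and it ranges over a continuum. The benefit of state dependence has been studied for on-off communication. It is a factor of three for a scalar integrator [6], while in the unstable example of [7] it increases with the sampling interval. For scalar plants, [8] characterizes the optimal tradeoff between error and transmission rate by renewal arguments, and [9] finds the optimal state-independent schedule. These results do not cover a sensor that makes many weak transmission attempts, which is what a continuum of power levels permits.

In this work, we ask how fast the optimal cost in the model of [1] diverges, and how much each design choice contributes. The results are as follows.

1. Theorem 1 gives the exact order of the optimal average cost. Its logarithm grows as $\bar p^{-1/2}$. The lower bound allows nonlinear controllers and controllers that draw information from missing packets.
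2. Theorem 2 gives exact asymptotics when only one eigenvalue has maximal modulus. Up to an explicitly bounded periodic correction, the value of state information is the ratio of the arithmetic to the geometric mean of a Gaussian quadratic form. This ratio is $2e^{\gamma_{\rm E}}$ for a form of rank one.
3. Theorem 3 shows that the logarithm of the cost grows at least as $\bar p^{-1}$ under the greedy rule of [1] or a fixed finite set of power levels.

The exponent $1/2$ resembles the power-delay law for queues of Berry and Gallager [10]. Our lower bound adapts the rearrangement idea used for scalar estimation in [11] and [3]. Our analysis of the Bellman recursion uses an approximate Fatou coordinate, a standard tool for iterations near a parabolic fixed point [12]. The estimates needed here are proved directly.

Section II states the problems. Section III reduces them to a single transmission cycle and analyzes that cycle. Section IV derives the optimal tradeoff, and Section V treats greedy and finite-level scheduling. Section VI evaluates an example, and Section VII concludes.

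**Notations.** We write $|x|_M^2=x^\top Mx$, $z^+=\max\{z,0\}$ and $x_{0:k}=(x_0,\dots,x_k)$. The variables $Z,Z_1,Z_2,\dots$ are independent standard normals, and $Q_f$ is their tail function. Recall that $\mathbf E\ln Z^2=-\gamma_{\rm E}-\ln2$. For positive functions, $f\sim g$ means $f/g\to1$, and $f\asymp g$ means that $f/g$ stays between two positive constants. Positive constants $C,C'$ may change between occurrences.

## II. Preliminaries

### A. System model

The plant is
$$x_{k+1}=Ax_k+Bu_k+w_k,$$
with $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^m$. The noises $w_k$ are i.i.d. zero-mean Gaussian with positive definite covariance $W$, and they are independent of the Gaussian initial state. The pair $(A,B)$ is controllable, and $A$ has spectral radius $\rho>1$. Let $\nu$ be the largest size of a Jordan block whose eigenvalue has modulus $\rho$, and put
$$\mu(t)=t^{2\nu-2}\rho^{2t}.$$

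The weight $Q$ is positive semidefinite, $R$ is positive definite, and $(A,Q^{1/2})$ is detectable. Let $P$ be the stabilizing solution of the associated algebraic Riccati equation. Define
$$\Lambda=R+B^\top PB,\quad L=\Lambda^{-1}B^\top PA,\quad \Sigma=L^\top\Lambda L,\quad J_0={\rm tr}(PW).$$

### B. Network model

At time $k$ the sensor sends $x_k$ with power $p_k\in[0,p_{\max}]$, and the attacker uses energy $a_k$. Using independent randomness, the channel drops the packet ($\delta_k=0$) with probability $q(p_k,a_k)$, where
$$q(p,a)=2Q_f\Big(\sqrt{\frac{\alpha p}{a+\sigma^2}}\Big),\qquad \alpha,\sigma^2>0. \tag{1}$$
Otherwise $\delta_k=1$, and the packet arrives at time $k+1$. The following assumptions are taken from [1] and hold throughout.

**Assumption 1.** The attack energies are i.i.d. in $[0,a_{\max}]$ and independent of the initial state and the noise.

**Assumption 2.** The number $\bar q=\mathbf E\,q(p_{\max},a)$ satisfies $\bar q\rho^2<1$.

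The scheduler knows $x_{0:k}$, $\delta_{0:k-1}$ and $a_{0:k}$. The controller knows the delivered packets, $\delta_{0:k-1}$ and $a_{0:k}$. They may share an independent random seed. A *design* is any measurable pair of such policies. It is *state-blind* if $p_k$ depends only on $\delta_{0:k-1}$, $a_{0:k}$ and the seed. Age-based and variance-based schedulers are state-blind.

The function $q(\cdot,a)$ is positive, strictly convex and decreasing. Its derivative is bounded away from zero, uniformly in $a$. Expanding (1) gives
$$2\sqrt{\beta(a)p}-Cp^{3/2}\le1-q(p,a)\le2\sqrt{\beta(a)p},\qquad \beta(a)=\frac{\alpha}{2\pi(a+\sigma^2)}. \tag{2}$$

We also treat the case in which neither side observes the attack energy. Define
$$b=\mathbf E\beta(a)\ \ \text{(known energy)},\qquad b=\big(\mathbf E\sqrt{\beta(a)}\big)^2\ \ \text{(unknown energy)}. \tag{3}$$
The unknown case is equivalent to a channel with a single attack value and dropout law $\mathbf E\,q(p,a)$. This law has the properties just listed, with $\beta=b$. Our proofs use no other properties of (1), so they cover both cases.

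The criteria in [1] are discounted. To study a sustained power budget, we use the averages
$$J_c=\limsup_{T\to\infty}\frac1T\sum_{k<T}\mathbf E\big[|x_k|_Q^2+|u_k|_R^2\big],\qquad J_p=\limsup_{T\to\infty}\frac1T\sum_{k<T}\mathbf Ep_k .$$

**Problem 1** (Power budget). Determine $J^*(\bar p)=\inf\{J_c:J_p\le\bar p\}$ as $\bar p\to0$.

**Problem 2** (Power price). Determine $\Psi^*(\lambda)=\inf\{J_c-J_0+\lambda J_p\}$ as $\lambda\to\infty$.

The corresponding infima over state-blind designs are $J^\circ$ and $\Psi^\circ$.

Put $\ell_k=|u_k+Lx_k|_\Lambda^2$. Completing squares shows that the expected control cost over $T$ steps is
$$TJ_0+\mathbf E|x_0|_P^2-\mathbf E|x_T|_P^2+\sum_{k<T}\mathbf E\ell_k.$$
If $J_c<\infty$, detectability gives $\sum_{k\le T}\mathbf E|x_k|^2=O(T)$, so $\mathbf E|x_T|^2$ is bounded along a sequence of horizons. Hence every design with square-integrable inputs satisfies
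$$\liminf_{T\to\infty}\frac1T\sum_{k<T}\mathbf E\ell_k\le J_c-J_0\le\limsup_{T\to\infty}\frac1T\sum_{k<T}\mathbf E\ell_k. \tag{4}$$

Our upper bounds use the certainty equivalence controller
$$u_k=-L\hat x_k,\qquad \hat x_{k+1}=A\big(\delta_kx_k+(1-\delta_k)\hat x_k\big)+Bu_k, \tag{5}$$
with $\hat x_0=\mathbf Ex_0$. The error $e_k=x_k-\hat x_k$ then obeys $e_{k+1}=(1-\delta_k)Ae_k+w_k$, and $\ell_k=|e_k|_\Sigma^2$. We do not assume that (5) is optimal.

### C. Error growth between deliveries

Under (5), the error $j$ steps after a packet arrives, if no further packet arrives, is a time-shifted copy of
$$\xi_j=\sum_{i=0}^jA^{j-i}w_i .$$
Let $c_j=\mathbf E|\xi_j|_\Sigma^2$. Denote the lower and upper limits of $c_j/\mu(j)$ by $\kappa_-$ and $\kappa_+$.

**Definition 1.** The plant has a *single dominant eigenvalue* if exactly one distinct eigenvalue $\varrho$ of $A$ has modulus $\rho$. Its multiplicity is arbitrary. In this case $\varrho=\pm\rho$, and we define
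$$H=\lim_{j\to\infty}j^{1-\nu}\varrho^{-j}A^j,\qquad \zeta=\sum_{i\ge0}\varrho^{-i}Hw_i,\qquad X=|\zeta|_\Sigma^2 .$$

**Lemma 1.** We have $0<\kappa_-\le\kappa_+<\infty$. With a single dominant eigenvalue, $j^{1-\nu}\varrho^{-j}\xi_j\to\zeta$ in mean square, and $\kappa_-=\kappa_+=\mathbf EX$.

**Proof.** The Jordan form gives $\|A^j\|^2\asymp\mu(j)$, so $\kappa_+<\infty$. The matrix $A_c=A-BL$ is Schur stable, and
$$A^{j+1}=A_c^{j+1}+\sum_{i=0}^jA_c^{j-i}BLA^i .$$
Since $W$ and $\Lambda$ are positive definite, $\|LA^i\|^2\le Cc_j$ for $i\le j$. Thus $\|A^{j+1}\|\le C(1+\sqrt{c_j})$, which gives $\kappa_->0$.

With a single dominant eigenvalue, the Jordan form shows that $H$ exists. The coefficient of $w_i$ in $j^{1-\nu}\varrho^{-j}\xi_j$ tends to $\varrho^{-i}H$ and has norm at most $C\rho^{-i}$. Dominated convergence completes the proof. ∎

For integrable random variables, write $U\succeq V$ if $\mathbf E\phi(U)\ge\mathbf E\phi(V)$ for all nondecreasing concave $\phi$. By [13, Sec. 4.A], this holds exactly when $I_U\ge I_V$ on $[0,1]$, where $I_U(t)$ is the integral of the quantile function of $U$ over $[0,t]$. Equivalently,
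$$I_U(t)=\min\{\mathbf E[U\varphi]:0\le\varphi\le1,\ \mathbf E\varphi=t\}.$$
We use two consequences.

- **(O1)** Nondecreasing concave maps preserve $\succeq$.
- **(O2)** Relations $U_i\succeq V_i$ may be added or averaged over $i$, provided all $V_i$ are nondecreasing functions of one random variable. Indeed, $I$ is superadditive, and the $V_i$ share a minimizer $\varphi$.

Let $c_{j,1}\ge\dots\ge c_{j,m}$ be the eigenvalues of the covariance of $\Lambda^{1/2}L\xi_j$. Their sum is $c_j$. Shifting a centered normal variable makes its modulus stochastically larger. Diagonalizing the covariance and using (O2), we obtain
$$|L\xi_j+\bar u|_\Lambda^2\ \ge_{\rm st}\ \sum_ic_{j,i}Z_i^2\ \succeq\ c_jZ^2\qquad\text{for all }\bar u\in\mathbb R^m. \tag{6}$$
Here $\ge_{\rm st}$ is the usual stochastic order, which implies $\succeq$.

## III. Single-cycle problem

A *cycle* starts at a time $k$ with $\delta_{k-1}=1$ and ends with the next successful transmission. The *age* is the time elapsed since its start. This section bounds $\Psi^*$ and $\Psi^\circ$ by a scalar recursion over one cycle and then finds the limit of that recursion.

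### A. Dynamic programming

Define
$$F_a(v)=\min_{0\le p\le p_{\max}}\{p+q(p,a)v\},\qquad F(v)=\mathbf EF_a(v).$$
The minimizer $p(v,a)$ is unique and continuous. The functions $F_a$ are nondecreasing and concave. We have $F(v)=v$ for $v\le0$, and $0<F(v)<v$ for $v>0$. By (2), with the trial power $\beta(a)v^2$ for small $v$,
$$v-bv^2\le F(v)\le v-bv^2+Cv^4\qquad(v\ge0). \tag{7}$$
There is also a $v^\sharp>0$ such that $p(v,a)=p_{\max}$ and $F(v)=p_{\max}+\bar qv$ for $v\ge v^\sharp$.

Call a sequence $d=(d_j)_{j\ge0}$ *admissible* if $d_j\ge0$, $d_j\to\infty$ and $\sum_j\bar q^jd_j<\infty$. For $g\ge0$, consider
$$v_T^T=0,\qquad v_j^T=d_j-g+F(v_{j+1}^T). \tag{8}$$
Then $v_0^T$ is the least expected cost of a cycle truncated to $T$ slots, when age $j$ costs $d_j+p-g$.

If $d_i-g\ge v^\sharp$ for all $i\ge j$, then $v_j^T$ converges as $T\to\infty$ to
$$v_j=\sum_{i\ge0}\bar q^{\,i}(d_{j+i}-g+p_{\max}). \tag{9}$$
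By continuity of $F$, the limits $v_j$ exist for all $j$ and satisfy the recursion in (8). Put $V(d,g)=v_0$. This function is nondecreasing and concave in $d$. Since $F(v)\ge\min\{v,0\}$,
$$v_0^T\ge-g\,\#\{j:d_j<g\},\qquad v_0\ge\min\{v_r,0\}-rg. \tag{10}$$

Call a random variable $Y>0$ *regular* if $\mathbf EY+\mathbf E|\ln Y|<\infty$. Positive constants, $Z^2$ and $X$ are regular. The following lemma provides lower bounds for arbitrary controllers.

**Lemma 2.** Let $\lambda,g>0$, let $h$ be admissible, and let $Y$ be regular. Suppose that $\mathbf EV(Yh/\lambda,g)>0$.

1. If $|L\xi_j+\bar u|_\Lambda^2\succeq h_jY$ for all $j$ and $\bar u$, then $\Psi^*(\lambda)\ge\lambda g$.
2. If $Y=1$ and $c_j\ge h_j$ for all $j$, then $\Psi^\circ(\lambda)\ge\lambda g$.

**Proof.** Fix a design with $J_c<\infty$, and regard time $1$ also as the start of a cycle. For a cycle starting at time $t$, condition on the seed and on the history through $x_{t-1},u_{t-1},\delta_{t-1}$. The noises $w_{t-1},w_t,\dots$ are independent of this history. Relabel them and the attack energies by age.

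Until the cycle ends, the controller learns only the attack energies and the fact that no packet has arrived. Its inputs are therefore functions of these energies. At age $j$ we have
$$\ell_{t+j}=|L\xi_j+\bar u_j(a_{0:j})|_\Lambda^2$$
for some function $\bar u_j$. These functions are almost surely square integrable, because $J_c<\infty$ and $q$ is bounded below.

Keep the controller fixed and reveal the whole sequence $\xi$ to the scheduler. By backward induction, the expected sum of $\ell_k/\lambda+p_k-g$ over the cycle, truncated to $T$ slots, is at least $\mathbf EU_0(\xi)$. Here $U_T=0$ and
$$U_j(\xi,a_{0:j-1})=\mathbf E_{a_j}\Big[\frac{|L\xi_j+\bar u_j(a_{0:j})|_\Lambda^2}{\lambda}-g+F_{a_j}\big(U_{j+1}(\xi,a_{0:j})\big)\Big].$$

Let $v_j^T(Y)$ solve (8) with $d=Yh/\lambda$. In case 1, we claim that $U_j(\xi,a_{0:j-1})\succeq v_j^T(Y)$ for almost every fixed attack history. This is clear for $j=T$. If it holds for $j+1$, then (O1) gives
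$$F_{a_j}(U_{j+1})\succeq F_{a_j}(v_{j+1}^T(Y)).$$
The right side and $h_jY$ are nondecreasing in $Y$. By (O2), we may add the stage cost and average over $a_j$, which proves the claim. The truncated cycle thus has expected cost at least $\mathbf Ev_0^T(Y)$.

In case 2, the powers and channel outcomes are independent of $\xi$, and $\mathbf E|L\xi_j+\bar u|_\Lambda^2\ge h_j$. The same bound follows directly from (8).

By (10), $v_0^T(Y)\ge-C(1+|\ln Y|)$ whenever $h$ grows at least geometrically. For a general admissible $h$, fix $j_1$ with $h_j\ge1$ for $j\ge j_1$. For $T\ge j_1$, the new terminal term $Yh_T/\lambda-g$ is nonnegative on $\{Y\ge\lambda g\}$, so $v_0^T(Y)$ increases with $T$ on that event. To cover the remaining event, we make the following convention, which holds in every application below: **when $Y$ is not bounded below by a positive constant, admissibility of $h$ includes $\liminf_j h_j/\mu(j)>0$.** The first bound in (10) then supplies an integrable minorant in all cases.

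Fatou's lemma gives a $T_0$ such that $\mathbf Ev_0^T(Y)>0$ for all $T\ge T_0$. Over a finite horizon, a cycle that starts with at least $T_0$ slots left therefore has nonnegative conditional expected cost. The remaining cycles together contribute at least $-gT_0$. Divide by the horizon and apply (4). ∎

The matching construction observes the beginning of a cycle and then follows an age-dependent schedule.

**Lemma 3.** Let $\lambda,g>0$, let $r\ge0$ be an integer, and let $h$ be admissible. Let $Y$ be an integrable function of $\xi_{0:r}$ that is bounded below by a positive constant. Suppose that $\mathbf E[|\xi_{r+j}|_\Sigma^2\mid Y]\le h_jY$ for all $j\ge0$, and that
$$\sum_{j<r}(c_j/\lambda-g)+\mathbf EV(Yh/\lambda,g)\le0. \tag{11}$$
Then some design with controller (5) satisfies $J_c-J_0+\lambda J_p\le\lambda g$. It is state-blind if $Y$ is constant.

**Proof.** Use $p_{\max}$ until the first success. This phase has finite expected cost by Assumption 2. In each later cycle, use zero power at ages below $r$. Then compute $Y$ and the values $v_j$ for $d=Yh/\lambda$. At age $r+j$, use the power $p(v_{j+1},a_k)$.

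Given $Y$, the powers and channel outcomes are independent of $\xi$. Let $\Pi_j$ be the conditional probability of reaching age $r+j$. Iterating the recursion gives
$$v_0=\sum_{j<T}\Pi_j\big(d_j-g+\mathbf E_ap(v_{j+1},a)\big)+\Pi_Tv_T .$$
Beyond a deterministic index, $d_j-g\ge1$ and $v_j\ge0$. Let $T\to\infty$ and average over $Y$. The cycle has finite mean length, and its expected sum of $\ell_k/\lambda+p_k-g$ is at most the left side of (11). The cycles are i.i.d., so the renewal reward theorem and (4) give the result. ∎

### B. Low-power limit

Define
$$N(g)=\frac{\pi}{2\sqrt{bg}}+\frac12\ln(bg),\qquad N=N(\bar p),\qquad \Delta=\frac{4\sqrt b}{\pi}\,\bar p^{3/2}. \tag{12}$$
A sequence of budgets $\bar p\to0$ has *phase* $s\in[0,1]$ if $N-\lfloor N\rfloor\to s$. Every sequence has a subsequence with a phase, and every phase occurs.

For $y>0$, let $\hat v_r(y)=V\big((y\rho^{2(j-r)})_{j\ge0},0\big)$. This number is positive. Define
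$$\psi(y)=\lim_{r\to\infty}\Big(r+\ln r-\frac1{b\hat v_r(y)}\Big),\qquad \psi_s(y)=s+\psi(\rho^{-2s}y). \tag{13}$$
The function $\psi$ depends on the plant only through $\rho$. The next lemma is the main estimate of the paper.

**Lemma 4.** The limit in (13) exists. The function $\psi$ is nondecreasing and concave, and $\psi(\rho^2y)=\psi(y)+1$.

Moreover, let $h_j\ge0$ satisfy $h_j/\mu(j)\to y\in(0,\infty)$. Let $Y$ be regular, fix $\theta\in\mathbb R$, and put $g=\bar p+\theta\Delta$. Along budgets with phase $s$,
$$\frac1g\,\mathbf EV\big(Yh/\mu(N),g\big)\longrightarrow\mathbf E\psi_s(yY)-\theta. \tag{14}$$

**Proof.** We first take $Y=1$. Put $d=h/\mu(N)$, $M=\lfloor N\rfloor$ and $\omega=\sqrt{bg}$, so that $M\omega\to\pi/2$. Set
$$z_r=bv_{M-r}\quad(0\le r\le M),\qquad f(z)=bF(z/b),\qquad D(z)=(z^+)^2+\omega^2.$$
Since $h_j\le C\mu(j+1)$, the recursion becomes
$$z_{r+1}=f(z_r)-\omega^2+\epsilon_r,\qquad 0\le\epsilon_r\le C\rho^{-2r}. \tag{15}$$
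All constants below are independent of $r$ and of the sufficiently small budget.

*Step 1: Fixed $r$.* For each integer $i$, we have $d_{M+i}\to y\rho^{2(i-s)}$. For $i\ge0$, we also have $C^{-1}\rho^{2i}\le d_{M+i}\le C\mu(i+1)$. Thus (9) applies at index $M+i_0$ for some fixed $i_0$. Apply dominated convergence to (9), using Assumption 2, and then perform finitely many steps of the recursion. This gives
$$z_r\to\hat z_r:=b\hat v_r(\rho^{-2s}y)>0\qquad\text{for each fixed }r. \tag{16}$$

*Step 2: Uniform bounds.* We show that
$$D(z_r)\asymp(1+r)^{-2}\qquad(0\le r\le M). \tag{17}$$
Since $f(z)\le z$, the $z_r$ are uniformly bounded above. On this range, (7) and the inequality $f(z)<z$ for $z>0$ give $f(z)^+\le z^+-\eta(z^+)^2$ for some $\eta>0$.

Put $\tilde z_r=z_r^++C'\rho^{-2r}$ with $C'$ large. By (15),
$$\tilde z_{r+1}\le\tilde z_r-\eta(z_r^+)^2-\rho^{-2r}\le\tilde z_r-\eta'\tilde z_r^2$$
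for some $\eta'>0$. Hence $1/\tilde z_{r+1}\ge1/\tilde z_r+\eta'$. Together with $\omega\le C/(1+r)$, this proves the upper bound in (17).

For the lower bound, assume $\omega\le1/4$ and put $R_r=\sqrt{D(z_r)}$. If $z_r\ge1/4$, then $z_{r+1}\ge f(1/4)-\omega^2\ge1/8$. Otherwise $R_r\le1/2$ and $z_{r+1}\ge z_r-R_r^2$. The function $\sqrt D$ is nondecreasing and 1-Lipschitz, so in this case $R_{r+1}\ge R_r-R_r^2$. In both cases,
$$1/R_{r+1}\le\max\{8,\ 1/R_r+2\}.$$
Since $R_0$ is bounded below by (16), this proves (17).

Combining (7), (15) and (17), we obtain
$$z_{r+1}=z_r-D(z_r)+O\big(D(z_r)^2\big). \tag{18}$$

*Step 3: Counting the iterations.* Define
$$\Phi(z)=N(g)-\int_0^z\frac{1-x^+}{D(x)}\,dx .$$
For $z>0$, integration gives
$$\Phi(z)=\frac1\omega\arctan\frac\omega z+\frac12\ln(z^2+\omega^2).$$
As $\omega\to0$, this converges locally uniformly on $(0,\infty)$ to $\Phi_0(z)=1/z+\ln z$.

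Write $D_r=D(z_r)$. By (17), $D_r$ is small for $r\ge r_0$, where $r_0$ is a large constant. Consider $x=z_r-tD_r$ with $0\le t\le2$. The function $(x^+)^2$ has a Lipschitz derivative, so
$$D(x)=D_r\big(1-2tz_r^++O(D_r)\big),\qquad 1-x^+=1-z_r^++O(D_r).$$
Using (18) and $(z_r^+)^2\le D_r$, we find
$$\Phi(z_{r+1})-\Phi(z_r)=\int_0^{1+O(D_r)}\big[1+(2t-1)z_r^++O(D_r)\big]dt=1+O(D_r).$$
Summing with (17) yields
$$\big|[r'-\Phi(z_{r'})]-[r-\Phi(z_r)]\big|\le C/r\qquad(r_0\le r\le r'\le M). \tag{19}$$

*Step 4: Identifying the limit.* Let $\bar p\to0$ in (19) with $r,r'$ fixed. By (16), the sequence $r-\Phi_0(\hat z_r)$ is Cauchy. Since $\hat z_r\asymp1/r$, it follows that $r\hat z_r\to1$. The limit of this Cauchy sequence is therefore the limit (13) at $\rho^{-2s}y$.

As $y$ is arbitrary, $\psi$ is defined on $(0,\infty)$. It is nondecreasing and concave because each $-1/\hat v_r$ is. The identity $\hat v_{r+1}(\rho^2y)=\hat v_r(y)$ gives $\psi(\rho^2y)=\psi(y)+1$.

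Now take $r'=M$ in (19), let $\bar p\to0$, and then let $r\to\infty$. This gives $M-\Phi(z_M)\to\psi(\rho^{-2s}y)$. By (12), $N(g)=N-\theta+o(1)$. Hence
$$\int_0^{z_M}\frac{1-x^+}{D(x)}\,dx\longrightarrow\psi_s(y)-\theta .$$
By (17), $z_M^+=O(\omega)$, so the integrand is at least $1/(C\omega^2)$ between $0$ and $z_M$. Thus $|z_M|=O(\omega^2)$, and the integrand is in fact $(1+o(1))/\omega^2$. Since $z_M/\omega^2=V(d,g)/g$, this proves (14) for $Y=1$.

*Step 5: Averaging.* Put $\Upsilon(t)=V(th/\mu(N),g)/g$. We have shown that $\Upsilon(t)\to\psi_s(ty)-\theta$ for every $t>0$. In particular, $\Upsilon(1/2)$ and $\Upsilon(1)$ are bounded. Monotonicity and concavity give $|\Upsilon(t)|\le Ct$ for $t\ge1$.

For $t<1$, there is an integer $r\le C(1+|\ln t|)$ such that $th_{j+r}\ge h_j$ for all $j$. The second inequality in (10) gives
$$\min\{\Upsilon(1),0\}-r\le\Upsilon(t)\le\Upsilon(1).$$
Therefore $|\Upsilon(Y)|\le C(1+Y+|\ln Y|)$, and (14) follows by dominated convergence. ∎

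The function $\psi$ is close to a logarithm, as the following lemma shows.

**Lemma 5.** Put $l=2\ln\rho$ and $\chi(u)=l\psi(e^u)-u$. Then $\chi$ is continuous and $l$-periodic, and its extreme values satisfy
$$\chi_{\max}-\chi_{\min}\le\tfrac12(\ln\rho)^2. \tag{20}$$
For regular $Y$, the function
$$K_Y(s)=\max_{t>0}\ t\,\mathbf E\psi_s(Y/t) \tag{21}$$
is continuous and 1-periodic, and
$$e^{\chi_{\min}}\le\frac{e\,l\,K_Y(s)}{\exp(\mathbf E\ln Y)}\le e^{\chi_{\max}}. \tag{22}$$

**Proof.** Continuity and periodicity of $\chi$ follow from Lemma 4. Let $u_0$ maximize $\chi$. Every $u\in[u_0,u_0+l]$ satisfies $e^u=e^{u_0}(1-t+te^l)$ for some $t\in[0,1]$. Concavity of $\psi$ gives
$$\chi(u)\ge\chi(u_0)+tl-\ln(1-t+te^l)\ge\chi(u_0)-l^2/8.$$
The last step is Hoeffding's lemma for a Bernoulli variable. This proves (20).

Next, $l\psi_s(y)=\ln y+\chi(\ln y-ls)$. The objective in (21) thus lies between the two functions $t(\mathbf E\ln Y+\bar\chi-\ln t)/l$ with $\bar\chi=\chi_{\min}$ and $\bar\chi=\chi_{\max}$. Maximizing them gives (22). These bounds also confine the maximizers in (21) to a compact subset of $(0,\infty)$ independent of $s$. Continuity and periodicity of $K_Y$ follow. ∎

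## IV. Optimal power-performance tradeoff

### A. Order of the optimal cost

Define the scale
$$S(\bar p)=\Delta\,\mu(N)\sim\frac{4}{\pi b}\Big(\frac\pi2\Big)^{2\nu-2}(b\bar p)^{5/2-\nu+\ln\rho}\exp\Big(\frac{\pi\ln\rho}{\sqrt{b\bar p}}\Big). \tag{23}$$
The following proposition transfers the cycle estimates to Problem 1.

**Proposition 1.** Along budgets with phase $s$, the following hold.

1. Every limit point of $J^\circ/S$ lies in $[K_{\kappa_-}(s),K_{\kappa_+}(s)]$.
2. Every limit point of $J^*/S$ lies in $[K_{\kappa_-Z^2}(s),K_{\kappa_+}(s)]$.
3. With a single dominant eigenvalue, $J^*/S\to K_X(s)$.

**Proof.** For either class of designs, define the concave function
$$\Gamma(t)=\frac{\Psi(t\mu(N))-t\mu(N)\bar p}{S(\bar p)},\qquad t>0.$$
With $\lambda=t\mu(N)$ and $g=\bar p+\theta\Delta$, the differences $\Psi(\lambda)-\lambda g$ and $\Gamma(t)-t\theta$ have the same sign. Choosing $\theta$ so that the limit in (14) is slightly positive or slightly negative, we can therefore bound $\Gamma(t)$ by Lemmas 2 and 3.

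*General bounds.* Apply Lemma 3 with $r=0$, $Y=1$ and $h_j=\max\{c_j,\kappa_+\mu(j)\}$. For both classes,
$$\limsup\Gamma(t)\le t\psi_s(\kappa_+/t). \tag{24}$$
Next apply Lemma 2 with $h_j=\min\{c_j,\kappa_-\mu(j)\}$. Take $Y=1$ for state-blind designs. For arbitrary designs take $Y=Z^2$, as permitted by (6). This gives
$$\liminf\Gamma^\circ(t)\ge t\psi_s(\kappa_-/t),\qquad\liminf\Gamma^*(t)\ge t\,\mathbf E\psi_s(\kappa_-Z^2/t). \tag{25}$$

*Single dominant eigenvalue, lower bound.* By Lemma 1, the ratios $c_{j,i}/\mu(j)$ converge to numbers $\kappa_i$, and $X$ has the law of $\sum_i\kappa_iZ_i^2$. Put
$$h_j=\min_{i:\kappa_i>0}c_{j,i}/\kappa_i.$$
Then $h_j/\mu(j)\to1$, and (6) gives $|L\xi_j+\bar u|_\Lambda^2\succeq h_jX$. Lemmas 2 and 4 yield $\liminf\Gamma^*(t)\ge t\,\mathbf E\psi_s(X/t)$.

*Single dominant eigenvalue, upper bound.* Fix $\eta>0$. By martingale convergence, choose $r_1$ such that $X_1=\mathbf E[X\mid w_{0:r_1}]$ satisfies $\mathbf E|X_1-X|\le\eta$. For $j>r_1$,
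$$\frac{\mathbf E[|\xi_j|_\Sigma^2\mid w_{0:r_1}]}{\mu(j)}=\frac{|A^{j-r_1}\xi_{r_1}|_\Sigma^2+c_{j-r_1-1}}{\mu(j)}. \tag{26}$$
This is a quadratic polynomial in $\xi_{r_1}$ with convergent coefficients. Its limit is $X_1$, by Lemma 1.

Put $Y=X_1+\eta'(1+|\xi_{r_1}|^2)$, with $\eta'>0$ so small that $\mathbf E|Y-X|\le2\eta$. There is an $r>r_1$ such that (26) is at most $Y$ for all $j\ge r$. Apply Lemma 3 with $h_j=\mu(j+r)$. Since $\lambda g\to\infty$, the left side of (11), divided by $g$, tends to
$$-r+\mathbf E\psi_s(\rho^{2r}Y/t)-\theta=\mathbf E\psi_s(Y/t)-\theta.$$
Hence $\limsup\Gamma^*(t)\le t\,\mathbf E\psi_s(Y/t+\epsilon)$ for every $\epsilon>0$. The function $\psi_s(\cdot+\epsilon)$ is Lipschitz on $[0,\infty)$. Let $\eta\to0$ and then $\epsilon\to0$. With the lower bound, this proves
$$\Gamma^*(t)\to t\,\mathbf E\psi_s(X/t). \tag{27}$$

*From prices to budgets.* In both classes $J$ is convex, because the seed can select between two designs. It is finite on $(0,\infty)$, because (24) provides designs with finite $J_c$ and arbitrarily small $J_p$. A supporting line at $\bar p$ therefore gives
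$$J(\bar p)-J_0=\sup_{\lambda>0}\{\Psi(\lambda)-\lambda\bar p\}=S(\bar p)\sup_{t>0}\Gamma(t).$$

By (24) and (25), the concave functions $\Gamma$ are pointwise bounded. Every subsequence thus has a further subsequence that converges locally uniformly to some $\Gamma_\infty$. By the same bounds and Lemma 5, $\Gamma_\infty$ tends to $0$ as $t\to0$, is positive somewhere, and tends to $-\infty$ as $t\to\infty$.

Choose $t_1<t_2<t_3$ such that $\Gamma_\infty(t_2)$ exceeds both $\Gamma_\infty(t_1)$ and $\Gamma_\infty(t_3)$. By concavity, the suprema of $\Gamma$ are eventually attained in $[t_1,t_3]$. They therefore converge to $\max\Gamma_\infty$. The three claims follow from (24), (25), (27) and $S\to\infty$. ∎

**Theorem 1.** Consider the model of Section II under Assumptions 1 and 2, with $b$ given by (3). As $\bar p\to0$,
$$J^*(\bar p)\asymp J^\circ(\bar p)\asymp\bar p^{\,5/2-\nu+\ln\rho}\exp\Big(\frac{\pi\ln\rho}{\sqrt{b\bar p}}\Big), \tag{28}$$
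and
$$\limsup_{\bar p\to0}\frac{J^\circ(\bar p)}{J^*(\bar p)}\le2e^{\gamma_{\rm E}}\,e^{(\ln\rho)^2/2}\,\frac{\kappa_+}{\kappa_-}. \tag{29}$$
As $\lambda\to\infty$,
$$\Psi^*(\lambda)\sim\Psi^\circ(\lambda)\sim\frac{\pi^2(\ln\rho)^2}{b}\,\frac{\lambda}{(\ln\lambda)^2}. \tag{30}$$

**Proof.** Every sequence of budgets has a subsequence with a phase. Proposition 1, (22) and (23) therefore give (28). Using also (20) and $\exp(\mathbf E\ln Z^2)=1/(2e^{\gamma_{\rm E}})$ gives (29).

For (30), choose $\bar p$ so that $\mu(N)=\lambda$. Since $\Gamma(1)$ is bounded, $\Psi(\lambda)=\lambda(\bar p+O(\bar p^{3/2}))$. Finally, $\ln\lambda\sim\pi\ln\rho/\sqrt{b\bar p}$. ∎

**Remark 1.** The construction has a simple informal description. Until the age approaches $N$, recursion (8) is close to the equation $v'=\bar p+bv^2$ with $v(0)=0$. The power at age $j$ is then approximately
$$\bar p\,\frac{\beta(a_k)}{b}\tan^2\big(j\sqrt{b\bar p}\big).$$
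The sensor makes many weak attempts, and it uses less power when the attack is stronger. Most cycles end before a strong transmission is needed.

**Remark 2.** Remark 2 of [1] relates the performance of the greedy rule to the mean attack energy. The mean does not determine the optimal low-power cost. For known energy, the exponent in (28) depends on the harmonic mean of $a+\sigma^2$. Jensen's inequality gives
$$\mathbf E\beta(a)\ge\big(\mathbf E\sqrt{\beta(a)}\big)^2\ge\beta(\mathbf Ea),$$
with strict inequalities unless $a$ is constant. Among attacks with a given mean that satisfy Assumptions 1 and 2, the constant attack thus has the largest exponent. Observing a nonconstant attack reduces the optimal cost by an unbounded factor as $\bar p\to0$.

### B. Value of state information

By (29), observing the state gains only a bounded factor. The next theorem identifies it.

**Theorem 2.** In the setting of Theorem 1, suppose that the plant has a single dominant eigenvalue.

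1. As $\bar p\to0$,
$$J^*(\bar p)\sim K_X(N(\bar p))\,S(\bar p),\qquad J^\circ(\bar p)\sim K_{\mathbf EX}(N(\bar p))\,S(\bar p). \tag{31}$$
The same formulas hold if the controller is fixed to be (5).

2. Put $G=\mathbf EX/\exp(\mathbf E\ln X)$. Every limit point of $J^\circ/J^*$ as $\bar p\to0$ lies in
$$\big[\,G\,e^{-(\ln\rho)^2/2},\ G\,e^{(\ln\rho)^2/2}\,\big].$$

3. We have $1<G\le2e^{\gamma_{\rm E}}$. If the dominant eigenvalue is simple, or if $m=1$, then $G=2e^{\gamma_{\rm E}}$.

**Proof.** Lemma 1, Proposition 1 and the continuity and periodicity of $K$ give (31). Designs with controller (5) obey all the lower bounds, include the designs of Lemma 3, and are closed under random selection. Proposition 1 therefore applies to them unchanged.

Claim 2 follows from (31), (20) and (22).

The variable $X$ is not constant, so Jensen's inequality gives $G>1$. By (O2), $X\succeq(\mathbf EX)Z^2$. Applying the logarithm gives $G\le2e^{\gamma_{\rm E}}$. If the dominant eigenvalue is simple, then $H$ has rank one. If $m=1$, then $\Sigma$ has rank one. In either case, $X$ has the law of $(\mathbf EX)Z^2$, and equality holds. ∎

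**Remark 3.** The geometric mean arises as follows. The first noises of a cycle nearly determine $X$. The error then becomes expensive at an age that is shifted by about $-\ln X/(2\ln\rho)$. By (14), the cycle value is affine in this shift, apart from the periodic term $\chi$. A state-based scheduler is thus charged for $\mathbf E\ln X$, and a state-blind scheduler for $\ln\mathbf EX$.

## V. Greedy and finite-level scheduling

The undiscounted stationary form of the greedy design in [1] combines controller (5) with
$$p_k=\mathop{\rm argmin}_{0\le p\le p_{\max}}\big\{\lambda p+q(p,a_k)|Ae_k|_\Sigma^2\big\}. \tag{32}$$
The following theorem shows that no choice of $\lambda$ brings this design to the order (28).

**Theorem 3.** In the setting of Theorem 1, fix $p_{\min}>0$. There is an $\eta_0>0$ such that
$$J_p\ge\frac{\eta_0}{\ln(2+J_c)} \tag{33}$$
for the greedy design with any $\lambda>0$, and for every design whose powers lie in $\{0\}\cup[p_{\min},p_{\max}]$. For these designs, $J_p\le\bar p$ implies $J_c\ge e^{\eta_0/\bar p}-2$. For large $\lambda$, their cost in Problem 2 is at least $C^{-1}(\ln\lambda)\Psi^*(\lambda)$.

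**Proof.** We may assume $J_c<\infty$. We first bound the delivery rate of an arbitrary design.

For $k>j\ge1$, let $E_k$ be the event $\delta_{k-j}=\dots=\delta_{k-1}=0$. As in Lemma 2, on $E_k$ the cost $\ell_k$ agrees with $|L\xi+\bar u|_\Lambda^2$, where $\xi$ is a copy of $\xi_j$ independent of $\bar u$. Choose $\eta>0$ with $\Pr(Z^2\le m\eta)=1/4$. Since $c_{j,1}\ge c_j/m$, (6) and Markov's inequality give
$$\Pr(E_k)\le\frac14+\frac{\mathbf E\ell_k}{\eta c_j}.$$
By Lemma 1, some $j\le C\ln(2+J_c)$ satisfies $\eta c_j\ge4J_c$. Each success excludes at most $j$ of the events $E_k$. Along a sequence of horizons supplied by (4), it follows that
$$\sum_{k<T}\mathbf E\delta_k\ge\frac{T}{2j}-o(T). \tag{34}$$
If every nonzero power is at least $p_{\min}$, then $p_k\ge p_{\min}\delta_k$, and (33) follows.

For the greedy design, it suffices to find a deterministic age at which every cycle spends an expected power bounded below uniformly in $\lambda$. Put $O_i=|A\xi_i|_\Sigma^2/\lambda$. The power at age $i$ is $p(O_i,a)$.

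Comparison with zero power shows that $p=p(v,a)$ satisfies $p\le(1-q(p,a))v$ for $v\ge0$. By (2), its success probability is at most $4\beta(a)v\le C_1v$.

Lemma 1 implies $LA\ne0$. Hence $\lambda\mathbf EO_i=c_{i+1}-c_0\asymp\mu(i+1)$ for all $i\ge0$. Let $i_\lambda$ be the first index such that
$$C_1\sum_{i\le i_\lambda}\mathbf EO_i>1/24.$$
A cycle reaches age $i_\lambda$ with probability at least $23/24$. The geometric growth of $\mathbf EO_i$ gives $\mathbf EO_{i_\lambda}\ge2\eta_1$, where $\eta_1>0$ is independent of $\lambda$.

A nonnegative quadratic form $O$ in centered Gaussian variables satisfies $\mathbf EO^2\le3(\mathbf EO)^2$. The Paley–Zygmund inequality therefore gives $\Pr(O_{i_\lambda}\ge\eta_1)\ge1/12$. With probability at least $1/24$, the cycle reaches age $i_\lambda$ and has $O_{i_\lambda}\ge\eta_1$.

On $v\ge\eta_1$, the function $p(v,a)$ is bounded away from zero, because it is positive, continuous and eventually equal to $p_{\max}$. This gives the required bound per cycle. Every success starts a cycle, so (34) implies (33).

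Finally, either $J_c\ge\lambda$ or $\lambda J_p\ge\eta_0\lambda/\ln(2+\lambda)$. Comparison with (30) proves the last claim. ∎

**Remark 4.** The bound (34) does not use the form of the dropout law. If a channel instead satisfies $1-q(p,a)\le Cp$, then (33) holds for every design. The smaller growth in (28) is thus a consequence of the square-root behavior (2) of the model at low power.

## VI. Numerical example

We evaluate the formulas for the example of [1]; no simulation is involved. Take $A={\rm diag}\{1.3,-1.1\}$, $B=[0.1\ \ 0.1]^\top$, $\sigma^2=1$, $\alpha=3$ and $p_{\max}=3$. For attack energies in $[0,1]$, we have $\bar q\le2Q_f(\sqrt{4.5})<0.04$, so Assumption 2 holds. Theorem 1 gives
$$J^*(\bar p)\asymp\bar p^{\,3/2+\ln1.3}\exp\big(\Xi/\sqrt{\bar p}\big),\qquad \Xi=\pi\ln(1.3)/\sqrt b .$$
The following attacks all have mean energy $1/2$.

| Attack energy | Observed | $b$ | $\Xi$ |
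|---|---|---|---|
| $0$ or $1$, equally likely | yes | $9/(8\pi)$ | 1.377 |
| Uniform on $[0,1]$ | yes | $3\ln2/(2\pi)$ | 1.433 |
| Uniform on $[0,1]$ | no | $6(\sqrt2-1)^2/\pi$ | 1.440 |
| Constant | either | $1/\pi$ | 1.461 |

The dominant eigenvalue is simple. In all four cases, Theorem 2 places every limit point of $J^\circ/J^*$ in $[3.44,\,3.69]$. By Theorem 3, the greedy design is worse than the best state-blind design by an unbounded factor as $\bar p\to0$. These limits make no claim about the moderate budgets simulated in [1].

## VII. Conclusion

We have determined the exact order of the optimal average LQG cost of an unstable plant under a vanishing power budget, for the dropout law (1) and bounded i.i.d. DoS energy. Continuous power control changes the growth of the logarithm of the cost from at least order $1/\bar p$ to order $1/\sqrt{\bar p}$, and the greedy rule loses this improvement. Knowledge of a nonconstant attack energy improves the coefficient in the exponent. Knowledge of the state improves only a bounded prefactor, which we identified for plants with a single dominant eigenvalue.

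For several dominant eigenvalues, such as a complex pair, we have the exact order and the bound (29), but the exact prefactor remains open. Error bounds at finite budgets and attacks with memory are also left for future work.
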